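# Sparsity of the Hyper-parameter Estimators Linking EB and SURE for Multiple Kernel Regularization

Claude

*Autonomous unpublished manuscript*

*Abstract*— **When a conic combination of kernels is tuned by empirical Bayes (EB), many weights vanish. Zhang, Chen and Mu linked EB to Stein's unbiased risk estimator (SURE) through an index $\alpha\in[1,2]$, and their criterion is defined for every $\alpha>0$. In this paper, we ask how many kernels it can keep. For a linear regression of order $p$ with given noise variance and $\alpha\in[1,2]$, every local minimizer keeps at most $p$ independent kernels, and this bound is attained. For $p\ge5$, no other positive index has this property. As $p$ grows, the worst-case number is $kp+O(1)$ for $\alpha\in[2k-1,2k]$, $k=1,2,\dots$, and $p^2/2+O(p)$ for all other $\alpha>0$. For suitably constructed systems and kernels, the lower bounds hold at the unique global minimizer, almost surely in large samples. We also determine all proper spectral criteria whose strict local minimizers always have linearly independent sub-models. They are the mixtures of noise-averaged conditional marginal likelihood criteria, with EB and SURE as the end cases.**

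*Index Terms*— **Linear system identification, multiple kernel, hyper-parameter estimator, sparsity, operator monotone function.**

## I. Introduction

Kernel-based regularization estimates an impulse response in two steps: prior knowledge is encoded in a parameterized kernel, and the hyper-parameters are then fitted to the data [1], [2]. Empirical Bayes (EB) and Stein's unbiased risk estimator (SURE) are standard choices for the second step [3]. Zhang, Chen and Mu [4], [5] joined them by a family of criteria $\mathscr C_\alpha$, with EB at $\alpha=1$ and SURE at $\alpha=2$. A related family for scatterplot smoothers appears in [6]. The theory of such estimators has mainly concerned convergence and mean squared error [3]–[5], [7].

EB has another useful feature. For a multiple kernel, that is, a conic combination of fixed kernels, it favors sparse weights, which is the basis of the structure detection method in [8]. Wipf and Rao [9] proved for diagonal kernels that the local minima of EB are attained with no more nonzero weights than data. Sparse weights also arise in Gaussian process regression [10], and multiple kernels have been tuned by SURE in [11].

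This raises a question that, to our knowledge, has not been considered: *are the estimators between EB and SURE sparse as well?* The argument of [9] moves the weights while the residual stays fixed. The data term of EB is then constant and its complexity term is concave. The same argument works for SURE, so we do not regard the upper bound at the two end points as new. For $1<\alpha<2$, however, the data term contains a fractional matrix power and is not determined by the residual.

We show that the middle estimators satisfy the same sharp bound as EB. For model order at least five, this bound characterizes the interval $[1,2]$ among all positive indices. We then characterize the criteria, in a class containing the whole family, that always select linearly independent sub-models. Finally, we find the worst-case growth of the number of selected kernels for every $\alpha>0$. It alternates between linear and quadratic.

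Our tools come from Löwner's theory [12]. Conditionally definite Löwner matrices were studied in [13]. An alternating pattern of the same kind, and the device of shifting the exponent by two, occur in the work of Bhatia, Friedland and Jain [14] on the inertia of Löwner matrices. Here we need the inertia of a Hessian on symmetric matrices, and we need to realize it at a minimizer of the criterion.

Section II sets up the problem. Section III states the finite sample and asymptotic results, Section IV illustrates them, and Section V concludes. All proofs are in the Appendix.

## II. Regularized Linear System Identification

### A. Regularized Least Squares

A finite impulse response model of order $p$ with $n$ data gives the linear regression

$$Y=\Phi\theta_0+V,\qquad \Phi\in\mathbb R^{n\times p},\tag{1}$$

where the noise variance $\sigma^2>0$ is given. For a kernel matrix $K\succeq0$, the regularized estimate is

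$$\widehat\theta=K\Phi^Tw,\qquad w=Q^{-1}Y,\qquad Q=\Phi K\Phi^T+\sigma^2I_n.\tag{2}$$

Since $Y-\Phi\widehat\theta=\sigma^2w$, two kernels give the same fitted output exactly when they give the same $w$.

### B. Kernel Design

Given a dictionary $K_1,\dots,K_m\succeq0$, we consider the multiple kernel

$$K(\eta)=\sum_{i=1}^m\eta_iK_i,\qquad \eta\in\Omega=[0,\infty)^m.\tag{3}$$

The estimate is then the sum of the *sub-models* $\widehat\theta_i=\eta_iK_i\Phi^Tw$. We call $i$ *active* if $\eta_i>0$, and we put

$$A_i=\Phi K_i\Phi^T,\qquad d(\eta)=\dim\operatorname{span}\{A_i:\eta_i>0\}.$$

This count ignores redundancy in the dictionary. By Carathéodory's theorem, at most $d(\eta)$ of the active kernels suffice to reproduce $Q$. At a strict local minimizer of any function of $Q$, the active $A_i$ are linearly independent, so $d(\eta)$ is the number of nonzero weights. Trivially, $d(\eta)\le p(p+1)/2$.

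### C. Hyper-parameter Estimation

Up to the factor $\sigma^{2\alpha}$ and an additive constant, the criterion of [4] is

$$\mathscr C_\alpha(K)=Y^TQ^{-\alpha}Y+\operatorname{Tr}g_\alpha(Q),\tag{4}$$

where $g_\alpha(x)=\frac{\alpha}{1-\alpha}x^{1-\alpha}$ for $\alpha\ne1$ and $g_1(x)=\log x$. We allow every $\alpha>0$. Since $g_\alpha'(x)=\alpha x^{-\alpha}$, the function $g_\alpha$ is increasing and strictly concave.

*Definition 1:* $N_\alpha(p)$ is the largest value of $d(\widehat\eta)$ over all $n,\Phi,Y,\sigma^2$, all dictionaries, and all local minimizers $\widehat\eta$ of $\mathscr C_\alpha(K(\eta))$ on $\Omega$.

## III. Sparsity of the Family of Hyper-parameter Estimators

Our starting point is that the data term of (4) can be concave along directions in which it is not constant.

*Lemma 1:* Let $k\ge1$ be an integer and $w_j=Q^{-j}Y$. Let $H\ne0$ be symmetric with $Hw_1=\cdots=Hw_k=0$. Then, on the interval where $Q_t=Q+tH\succ0$,

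$$Y^TQ_t^{-\alpha}Y=w_k^TQ_t^{2k-\alpha}w_k.\tag{5}$$

If $\alpha\in[2k-1,2k]$, then (4) evaluated at $Q_t$ is strictly concave in $t$.

### A. Finite Sample Properties

No assumption on the input or on the noise distribution is needed in this subsection.

*Theorem 1:* Let $\widehat\eta$ be a local minimizer of $\mathscr C_\alpha(K(\eta))$ on $\Omega$.

1) If $\alpha\in[1,2]$, then $d(\widehat\eta)\le\operatorname{rank}\Phi\le\min(n,p)$. If the minimizer is also strict, its active sub-models are linearly independent.
2) If $\alpha\in[2k-1,2k]$ with an integer $1\le k\le p$, then $d(\widehat\eta)\le kp-k(k-1)/2$.

*Corollary 1:* Let $\alpha\in[1,2]$. For every $\eta\in\Omega$ there is $\eta'\in\Omega$ with at most $\operatorname{rank}\Phi$ nonzero weights, the same fitted output, and $\mathscr C_\alpha(K(\eta'))\le\mathscr C_\alpha(K(\eta))$.

To find out which property of a criterion is responsible for part 1, we consider a larger class.

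*Definition 2:* A *proper spectral criterion* has the form

$$\mathscr C^f(K)=Y^Tf(Q)Y+\operatorname{Tr}g(Q),$$

where $f$ is smooth on $(0,\infty)$, $f'<0$, $f(\infty)=0$, and $g'(x)=-xf'(x)$.

The last condition makes $x\mapsto yf(x)+g(x)$ minimal at $x=y$, so the criterion is calibrated to the variance of the output. The criterion (4) corresponds to $f(x)=x^{-\alpha}$.

*Theorem 2:* For a proper spectral criterion, the following are equivalent. In (a) and (b), the dimensions, $\Phi$, $Y$ and $\sigma^2$ are arbitrary.

(a) If $0\preceq K\preceq K'$ give the same fitted output, then $\mathscr C^f(K)\le\mathscr C^f(K')$.

(b) For every dictionary, the active sub-models at every strict local minimizer are linearly independent.

(c) There is a finite nonzero positive measure $\pi$ on $[0,1]$ such that

$$f(x)=\int_{[0,1]}f_s(x)\,\pi(ds),\qquad f_s(x)=\frac1{x(sx+1-s)}.\tag{6}$$

The criterion $\mathscr C_\alpha$ has these properties if and only if $\alpha\in[1,2]$. For $1<\alpha<2$, one can take for $\pi$ the $\mathrm{Beta}(\alpha-1,2-\alpha)$ distribution.

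*Remark 1:* The components in (6) have a statistical meaning. Choose units with $\sigma^2=1$. Then $f_0$ gives EB and $f_1$ gives SURE. For $0<s<1$, let $t=(1-s)/s$ and $\widetilde Y=Y+\sqrt t\,Z$ with independent $Z\sim\mathcal N(0,I_n)$. This noisier copy carries the fraction $s$ of the Fisher information in $Y$. Under the Gaussian model of EB, the average over $Z$ of $-2\log \mathrm p(Y\mid\widetilde Y)$ is, up to a term independent of $K$,

$$Y^T[Q^{-1}-(Q+tI)^{-1}]Y+\log\frac{\det Q}{\det(Q+tI)}-t\operatorname{Tr}(Q+tI)^{-1}.$$

This equals $(1-s)\mathscr C^{f_s}(K)$ up to a constant. Thus a middle estimator of [4] scores a kernel after training it on a random fraction of the information, and the mean of this fraction is $\alpha-1$. Conditional marginal likelihoods based on subsets of the data are studied in [15], [16]. The link between added noise and score matching, which is SURE in this model, is explained in [17].

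### B. Asymptotic Properties: Sharpness

We next show that many active kernels can occur at global minimizers, for data generated by a fixed system.

*Assumption 1:* The order $p$ is fixed, the input is deterministic, and $\Phi^T\Phi/n\to\Sigma\succ0$. The noise is i.i.d. with zero mean and variance $\sigma^2$.

Write $(a)_j=a(a+1)\cdots(a+j-1)$ with $(a)_0=1$, and let

$$J_\alpha=\{j\in\{0,1,2,\dots\}:(1-\alpha)_j>0\}.$$

*Proposition 1:* For $\alpha>0$ and $q\ge1$, there are a $q\times q$ matrix $X'\succ0$ and a vector $z'\neq0$ such that the Hessian of $X\mapsto z'^TX^{-\alpha}z'$ at $X'$ is positive definite on a space of symmetric matrices of dimension $\sum_{j\in J_\alpha,\,j<q}(q-j)$.

*Theorem 3:* Suppose that Assumption 1 holds, $p\ge2$ and $\alpha>0$. Let

$$m=\begin{cases}p,&\alpha\in[1,2],\\ \sum_{j\in J_\alpha,\ j<p-1}(p-1-j),&\text{otherwise}.\end{cases}\tag{7}$$

There are $\theta_0$ and linearly independent $K_1,\dots,K_m\succ0$, depending only on $\alpha$ and $\Sigma$, with the following property. Almost surely, for all sufficiently large $n$, the criterion $\mathscr C_\alpha(K(\eta))$ has a unique global minimizer on $\Omega$, and all its $m$ weights are positive.

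*Corollary 2:* Let $p\ge2$.

1) If $\alpha\in[1,2]$, then $N_\alpha(p)=p$. For every other $\alpha>0$, $N_\alpha(p)\ge2p-4$. Hence, for $p\ge5$,
$$N_\alpha(p)\le p\iff 1\le\alpha\le2.$$
2) If $\alpha\in[2k-1,2k]$ with an integer $1\le k\le p$, then
$$k(p-k)\le N_\alpha(p)\le kp-k(k-1)/2.$$
3) If $\alpha\in(2k,2k+1)$ with an integer $k\ge0$, then
$$p(p-1)/2-kp\le N_\alpha(p)\le p(p+1)/2.$$

*Remark 2:* The lower bounds are worst-case statements. Their dictionaries are constructed for the purpose and can be very ill-conditioned. We do not claim that a prescribed dictionary attains them.

## IV. Numerical Illustration

### A. An example of order two

Take $\Phi=I_2$, $\sigma^2=1$, $Y=[4,8]^T$ and

$$K_t=\begin{bmatrix}t&-t\\-t&1+t\end{bmatrix},\qquad t\ge0.$$

These kernels increase with $t$ and all give $\widehat\theta=[0,4]^T$. At $t=0$, the derivative of the data term of (4) is

$$16\big[(2-\alpha)(1+2^{1-\alpha})-2(2^{2-\alpha}-1)\big],$$

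and that of the trace term is $\alpha(1+2^{-\alpha})$. The first derivative vanishes for EB and SURE but equals $40-28\sqrt2>0$ for $\alpha=3/2$, so the fixed-residual argument does not suffice there. For $\alpha=3$ the two derivatives sum to $-5/8$, and a larger kernel with the same estimate is preferred.

### B. Bounds for order 200

Table I evaluates (7) and the upper bounds at the model order used in the simulations of [4].

TABLE I. BOUNDS ON $N_\alpha(200)$.

| $\alpha$ | $(0,1)$ | $[1,2]$ | $(2,3)$ | $[3,4]$ | $(4,5)$ | $[5,6]$ |
|---|---|---|---|---|---|---|
| lower | 19900 | 200 | 19702 | 396 | 19506 | 591 |
| upper | 20100 | 200 | 20100 | 399 | 20100 | 597 |

## V. Conclusion

Every estimator between EB and SURE has the same worst-case sparsity as EB, whereas indices just outside $[1,2]$ can keep a number of kernels that is quadratic in the model order. Among proper spectral criteria, linear independence of the selected sub-models characterizes the mixtures (6). The exact value of $N_\alpha(p)$ outside $[1,2]$ remains open, as does the number of kernels selected from specific dictionaries.

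## Appendix

### A. Facts from matrix analysis

Square brackets denote divided differences. We use three standard facts.

**(F1)** [12, Ch. V] For smooth $f$, $X=\operatorname{diag}(x_i)\succ0$ and symmetric $H$,

$$f(X+tH)_{ij}=f(X)_{ij}+tf[x_i,x_j]H_{ij}+t^2\sum_lf[x_i,x_l,x_j]H_{il}H_{lj}+o(t^2).$$

**(F2)** [12, Ch. V], [18] A smooth $h>0$ on $(0,\infty)$ is operator monotone if and only if all matrices $(h[x_i,x_j])$ are positive semidefinite. This holds if and only if $h(x)=\int_{[0,1]}\frac{x}{sx+1-s}\pi(ds)$ for a finite positive measure $\pi$. Such an $h$ is operator concave. The power $x^\gamma$ is operator monotone exactly for $\gamma\in[0,1]$.

**(F3)** [19] If $g$ is increasing and strictly concave, so is $X\mapsto\operatorname{Tr}g(X)$.

### B. Proofs of Lemma 1, Theorem 1 and Corollary 1

*Lemma 1.* Put $w_0=Y$. Then $Q_tw_j=Qw_j=w_{j-1}$ for $1\le j\le k$, so $Y=Q_t^kw_k$, which gives (5). If $0\le2k-\alpha\le1$, then (5) is concave in $t$ by (F2). The trace term is strictly concave by (F3). ∎

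*Theorem 1.* Let $\mathcal A$ be the span of the active $A_i$. For $H\in\mathcal A$ and small $t$ of either sign, $Q+tH$ is produced by feasible weights near $\widehat\eta$. A strictly concave function has no interior local minimum. By Lemma 1, the map

$$H\mapsto(Hw_1,\dots,Hw_k)$$

is therefore injective on $\mathcal A$.

For $k=1$, its values lie in the range of $\Phi$, so $\dim\mathcal A\le\operatorname{rank}\Phi$. At a strict minimizer the active $A_i$ are independent. Hence so are the vectors $\Phi\widehat\theta_i=\widehat\eta_iA_iw$, and so are the $\widehat\theta_i$.

For general $k$, each $H\in\mathcal A$ equals $\Phi\Delta\Phi^T$ for a symmetric $\Delta$. The symmetric matrices annihilating $\Phi^Tw_1,\dots,\Phi^Tw_k$ form a space of dimension at least $\binom{p-k+1}2$. The image of the map thus has dimension at most $\binom{p+1}2-\binom{p-k+1}2=kp-\binom k2$. ∎

*Corollary 1.* If more than $\operatorname{rank}\Phi$ weights are positive, choose $\delta\ne0$ supported on them with $\sum_i\delta_iA_iw=0$. Along $\eta+t\delta$, the vector $w$ is constant, and the criterion is concave and bounded below by $ng_\alpha(\sigma^2)$. The feasible $t$ form a segment or a half-line, so the minimum over them is attained at a finite end point. At that point at least one more weight vanishes. Repeating this step proves the claim. ∎

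### C. Proof of Theorem 2

Put $h(x)=x^2f(x)$, so that $Y^Tf(Q)Y=w^Th(Q)w$.

*Step 1: (c) implies (a) and (b).* By (F2), $h$ is operator monotone and operator concave. Moreover,

$$g'(x)=\int_{[0,1]}\Big(\frac1{x(sx+1-s)}+\frac s{(sx+1-s)^2}\Big)\pi(ds)$$

is positive and strictly decreasing. For fixed $w$, the criterion is therefore increasing and strictly concave in $Q$. This gives (a), and (b) follows as in Theorem 1.

For the converses, we show that each of (a) and (b) implies

$$\sum_{i,j=1}^qv_iv_jf[x_i,x_j]\ge0\quad\text{whenever}\quad\sum_{i=1}^q v_i/x_i=0,\tag{8}$$

for all $q$ and all $x_i>0$. In both cases we take $\Phi=I$ and $\sigma^2$ smaller than all the nodes $x_i$ in use.

*Step 2: (a) implies (8).* Let $Q=\operatorname{diag}(x_i)$ and $Y=M\mathbf 1$, where $\mathbf 1$ is the vector of ones. Then $v^Tw=0$, so adding $tvv^T$ to the kernel leaves $w$ unchanged. By (a) and (F1),

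$$M^2\sum_{i,j}v_iv_jf[x_i,x_j]+\sum_iv_i^2g'(x_i)\ge0.$$

Letting $M\to\infty$ gives (8).

*Step 3: (b) implies (8).* Suppose that (8) fails for some $x_i$ and $v$. Since $x_0f[x_i,x_0,x_j]\to-f[x_i,x_j]$ as $x_0\to\infty$, we can fix $x_0$ with

$$\rho=\sum_{i,j}v_iv_jf[x_i,x_0,x_j]>0.$$

In dimension $q+L$, with $L\ge2$, put

$$Q_*=\operatorname{diag}(x_1,\dots,x_q,x_0I_L),\qquad Y=[M\mathbf 1_q^T,0,\dots,0,\tau]^T.$$

Let $K_*=Q_*-\sigma^2I\succ0$ and $H=\bar ve^T+e\bar v^T$, where $\bar v$ is $v$ padded with zeros and $e$ is the $(q+1)$th unit vector. Then $Hw=0$.

By (F1), the second derivative of the criterion in the direction $H$ is $2M^2\rho+C$, with $C$ independent of $M,L,\tau$. Fix $M$ so that it is positive.

Let $\delta=x_0-\sigma^2$. As $L\to\infty$, the first and second derivatives in the direction $K_*$ are

$$\delta f'(x_0)(\tau^2-Lx_0)+O(1)\quad\text{and}\quad\delta^2\big(\tau^2f''(x_0)+Lg''(x_0)\big)+O(1),$$

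where the $O(1)$ terms do not depend on $L$ or $\tau$. Choose $\tau^2=Lx_0+O(1)$ to make the first one zero. Since $xf''+g''=-f'$, the second becomes $-L\delta^2f'(x_0)+O(1)$, which is positive for large $L$.

The reflection $I-2ee^T$ fixes $Y$, $Q_*$ and $K_*$, and maps $H$ to $-H$. Hence the first derivative in the direction $H$ and the mixed second derivative both vanish. For small $\epsilon>0$, the dictionary $\{K_*+\epsilon H,\ K_*-\epsilon H\}$ therefore has the strict local minimizer $(1/2,1/2)$. Its two sub-models coincide because $Hw=0$, contradicting (b).

*Step 4: (8) implies (c).* We have $h[x,y]=xyf[x,y]+xf(x)+yf(y)$. With $v_i=x_iu_i$, (8) becomes

$$\sum_{i,j}u_iu_jh[x_i,x_j]\ge0\quad\text{whenever}\quad\sum_iu_i=0.\tag{9}$$

Taking $u=(1,-1)$ gives

$$0\le h'(x)+h'(y)-2h[x,y]=\tfrac16h'''(x)(y-x)^2+o((y-x)^2),$$

so $h''$ is nondecreasing. As $h(x)=o(x^2)$ at infinity, it follows that $h''\le0$. Since $h>0$, the derivative $h'$ decreases to a limit $\beta\ge0$, and $h[x_i,x_0]\to\beta$ as $x_0\to\infty$.

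Now let $u_1,\dots,u_q$ be arbitrary. Apply (9) with an extra node $x_0$ of weight $-\sum_iu_i$, and let $x_0\to\infty$. This gives

$$\sum_{i,j=1}^qu_iu_jh[x_i,x_j]\ge\beta\Big(\sum_iu_i\Big)^2\ge0,$$

and (c) follows from (F2).

*Step 5: powers.* For $f=x^{-\alpha}$ we have $h=x^{2-\alpha}$, so (c) holds exactly for $\alpha\in[1,2]$. For $1<\alpha<2$, the substitution $u=s/(1-s)$ gives

$$\int_0^1\frac{s^{\alpha-2}(1-s)^{1-\alpha}}{sx+1-s}\,ds=\int_0^\infty\frac{u^{\alpha-2}}{1+ux}\,du=\mathrm B(\alpha-1,2-\alpha)\,x^{1-\alpha}.$$

This is (6) with the stated Beta distribution. ∎

### D. Proof of Proposition 1

*Step 1: a Hankel matrix.* Let $a=\alpha+2$, and define a linear functional on polynomials by $\mathcal L(t^i)=(a)_i/(3)_i$. Induction on $j$ gives

$$\mathcal L\big(t^i(1-t)^j\big)=\frac{(a)_i(1-\alpha)_j}{(3)_{i+j}}.$$

Let $G_l=(\mathcal L(t^{i+j}))_{0\le i,j\le l}$. Replacing the column polynomials $t^j$ by $t^j(1-t)^{l-j}$ is a triangular change of basis with unit diagonal. Therefore

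$$\det G_l=\det\big((a)_{i+j}\big)_{0\le i,j\le l}\ \prod_{j=0}^l\frac{(1-\alpha)_j}{(3)_{j+l}}.$$

The determinant on the right is positive, being that of a moment matrix of a Gamma distribution. Thus $\det G_j/\det G_{j-1}$ has the sign of $(1-\alpha)_j$ as long as this number is nonzero. Once it is zero, it stays zero for all larger $j$. Jacobi's signature rule, applied to the largest nonsingular leading block, shows that $G_l$ has at least $|J_\alpha\cap[0,l]|$ positive eigenvalues.

*Step 2: nearby nodes.* Let $f(x)=x^{-\alpha}$. For distinct $x_1,\dots,x_q$ and $l\le q$, put $R_l=(f[x_i,x_l,x_j])_{1\le i,j\le l}$. Taking divided differences of rows and columns shows that $R_l$ is congruent to the matrix with entries $f[x_1,\dots,x_i,x_l,x_1,\dots,x_j]$. As all nodes tend to $1$, these entries tend to

$$\frac{f^{(i+j)}(1)}{(i+j)!}=(-1)^{i+j}\,\frac{\alpha(\alpha+1)}2\,\frac{(a)_{i+j-2}}{(3)_{i+j-2}}.$$

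The limit matrix is congruent to $G_{l-1}$. We can therefore fix the nodes so that each $R_l$ has at least $|J_\alpha\cap[0,l-1]|$ positive eigenvalues.

*Step 3: graded data.* Let $X'=\operatorname{diag}(x_i)$ and $z_i'=\epsilon^i$. By (F1), half the Hessian is the form

$$\sum_{l,i,j}(z_i'H_{il})\,f[x_i,x_l,x_j]\,(z_j'H_{jl}).$$

Use coordinates $H_{il}=H_{li}=\epsilon^{-i}b_{il}$ for $i\le l$. Then $z_i'H_{il}$ equals $b_{il}$ for $i\le l$ and $\epsilon^{i-l}b_{li}$ for $i>l$. As $\epsilon\to0$, the matrix of the form in these coordinates tends to $R_1\oplus\cdots\oplus R_q$. For small $\epsilon>0$, its number of positive eigenvalues is thus at least

$$\sum_{l=1}^q|J_\alpha\cap[0,l-1]|=\sum_{j\in J_\alpha,\ j<q}(q-j).\qquad∎$$

### E. Proof of Theorem 3

Let $\Sigma_n=\Phi^T\Phi/n$, let $\widehat\theta^{\rm ls}$ be the least squares estimate, and put

$$z_n=\Sigma_n^{1/2}\widehat\theta^{\rm ls},\qquad X_n(\eta)=\Sigma_n^{1/2}K(\eta)\Sigma_n^{1/2}+\frac{\sigma^2}nI_p.$$

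Split $\mathbb R^n$ into the range of $\Phi$ and its orthogonal complement. As in [4], the criterion equals $n^{1-\alpha}F(X_n(\eta),z_n)$ up to a term independent of $\eta$, where

$$F(X,z)=z^TX^{-\alpha}z+\operatorname{Tr}g_\alpha(X).$$

*Step 1: a nondegenerate minimum on a subspace.* We construct $z\ne0$, $X_*\succ0$ and an $m$-dimensional space $\mathcal V\ni X_*$ of symmetric matrices such that $F=F(\cdot,z)$ satisfies

$$DF(X_*)|_{\mathcal V}=0,\qquad D^2F(X_*)|_{\mathcal V}\succ0.\tag{10}$$

For $\alpha\in[1,2]$, take $z=\mathbf 1$, $X_*=I_p$ and the diagonal matrices, as in [4, Corollary 1]. The function $x^{-\alpha}+g_\alpha(x)$ has first derivative $0$ and second derivative $\alpha$ at $x=1$, so (10) holds.

Otherwise, take $X'$, $z'$ and the $m$-dimensional space $\mathcal P$ from Proposition 1 with $q=p-1$. Pad the matrices in $\mathcal P$ with a zero last row and column. Let $a'=z'^TX'^{-\alpha}z'$. For large $M$, put

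$$z=\begin{bmatrix}Mz'\\0\end{bmatrix},\qquad X_*=\operatorname{diag}(X',x_p),\qquad x_p^{1-\alpha}=M^2a'-\operatorname{Tr}X'^{1-\alpha}.$$

Then $z^TX_*^{-\alpha}z=\operatorname{Tr}X_*^{1-\alpha}=M^2a'$, so $DF[X_*]=0$. Here and below in this step, derivatives are taken at $X_*$.

The gradients of the two terms of $F$ are homogeneous of degrees $-\alpha-1$ and $-\alpha$. By Euler's identity,

$$D^2F[X_*,H]=\alpha\operatorname{Tr}(X_*^{-\alpha}H)\quad\text{whenever}\quad DF[H]=0.$$

Hence, for $H\in\mathcal P\cap\ker DF$,

$$D^2F[tX_*+H,\,tX_*+H]\ge\alpha a'M^2t^2-C|t|\|H\|+(cM^2-C)\|H\|^2.$$

The constants $c,C>0$ do not depend on $M$, because $H$ involves only the block $X'$. For large $M$, (10) therefore holds on $\mathbb RX_*\oplus(\mathcal P\cap\ker DF)$. This space has dimension at least $m$. Let $\mathcal V$ be an $m$-dimensional subspace of it containing $X_*$.

*Step 2: the dictionary.* For $X\succ0$,

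$$\frac d{dt}F(tX)=\alpha t^{-\alpha-1}\big(t\operatorname{Tr}X^{1-\alpha}-z^TX^{-\alpha}z\big).\tag{11}$$

Thus $F$ has a unique minimizer $T(X)$ on the ray through $X$. The map $T$ is continuous and $T(X_*)=X_*$.

By (10), $X_*$ is the unique minimizer of $F$ on some ball $\mathcal U\subset\mathcal V$ around it. Choose a basis $B_1,\dots,B_m\succ0$ of $\mathcal V$ with average $X_*$, so close to $X_*$ that $T$ maps its convex hull into $\mathcal U$. The vertices of a small simplex centered at $X_*$ and transverse to $\mathbb RX_*$ will do. Every nonzero $X$ in the cone of the $B_i$ then satisfies

$$F(X)\ge F(T(X))\ge F(X_*),$$

with equality throughout only for $X=X_*$.

Set $K_i=\Sigma^{-1/2}B_i\Sigma^{-1/2}$ and $\theta_0=\Sigma^{-1/2}z$. The function $F_\infty(\eta)=F(\sum_i\eta_iB_i)$ has the unique minimizer $\eta^*=\mathbf 1/m$ on $\Omega\setminus\{0\}$, and its Hessian there is positive definite.

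*Step 3: finite $n$.* Assumption 1 and summation by parts give $\sum_t\Phi_{tj}^2/t^2<\infty$ for each $j$. Kolmogorov's strong law then gives $\Phi^TV/n\to0$, so $z_n\to z$ almost surely. On this event, $F_n(\eta)=F(X_n(\eta),z_n)$ and its first two derivatives converge to those of $F_\infty$, uniformly on compact subsets of $\Omega\setminus\{0\}$.

Let $\tau=\sum_i\eta_i+1/n$. For large $n$, the eigenvalues of $X_n(\eta)$ lie between two fixed positive multiples of $\tau$. Hence, for constants $c_1,c_2>0$,

$$F_n(\eta)\ge c_1\tau^{-\alpha}+p\,g_\alpha(c_2\tau).$$

The right side tends to $+\infty$ as $\tau\to0$. As $\tau\to\infty$ it tends to $p\,g_\alpha(\infty)$, which exceeds $F(X_*)$ by (11). So for large $n$, global minimizers of $F_n$ exist and lie in a fixed compact subset of $\Omega\setminus\{0\}$. They consequently converge to the interior point $\eta^*$. Since $F_n$ is eventually strictly convex on a fixed ball around $\eta^*$, the global minimizer is eventually unique and has positive entries. ∎

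### F. Proof of Corollary 2

The upper bounds are Theorem 1 and the trivial bound. In Theorem 3, $\Phi$ eventually has full column rank, so $N_\alpha(p)$ is at least the number (7). It remains to identify $J_\alpha$.

If $\alpha\notin[1,2]$, then $(1-\alpha)(2-\alpha)>0$. Thus $0,2\in J_\alpha$, and (7) is at least $(p-1)+(p-3)=2p-4$.

If $\alpha\in[2k-1,2k]$, then $J_\alpha=\{0,2,\dots,2k-2\}$, and (7) is at least $k(p-k)$.

If $\alpha\in(2k,2k+1)$, then $J_\alpha$ omits only the $k$ odd numbers below $2k$, and (7) is at least $p(p-1)/2-kp$. ∎
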